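# THE EXACT OSCILLATION BOUND FOR SET-CONSTRAINED FEASIBLE PATHS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T:X\to Y$ be a continuous, Gâteaux differentiable map between finite-dimensional normed spaces, vanishing at a point $x_0$ of a closed set $M$. Suppose that $T'(x_0)$ maps the Clarke tangent cone of $M$ at $x_0$ onto $Y$, with surjectivity constant $\gamma$, and annihilates a nonzero vector of that cone. Let $\Delta$ be the oscillation of $T'$ at $x_0$, and $e(Y^*)$ Grünbaum's expansion constant. If $\gamma\Delta<1/e(Y^*)$, a nonconstant Lipschitz path in $M\cap T^{-1}(0)$ starts at $x_0$. For every $Y$ we construct $X,M,T$ with $\gamma\Delta=1/e(Y^*)$ such that $\{x_0\}$ is a connected component of $M\cap T^{-1}(0)$. Hence, once the path is required to be continuous, the constant $1/2$ in Turinici's implicit function theorem is the best one that does not depend on the number of equations.

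## 0. Introduction

Let $X$ be a finite-dimensional normed space and $Y$ the space $\mathbb R^p$, $p\ge1$, with an arbitrary norm. Their closed unit balls are $B_X$, $B_Y$. Given a closed set $M\subseteq X$ and a continuous, Gâteaux differentiable map $T:X\to Y$, we study the feasible set
$$Z=\{x\in M;\ Tx=0\}$$
near one of its points, taken as the origin. Let $K$ be the *Clarke tangent cone* of $M$ at $0$. This is the closed convex cone of all $u$ with $d(x+\tau u,M)/\tau\to0$ as $M\ni x\to0$, $\tau\to0+$. Put $A=T'(0)$ and $N=K\cap\ker A$. Our standing hypothesis is

(0H1) $\quad A(K)=Y,\qquad N\ne\{0\}$.

Let $\gamma$ be the least number with $B_Y\subseteq A(K\cap\gamma B_X)$, and put

(0D1) $\quad\Delta=\limsup_{x\to0}\|T'(x)-A\|,\qquad\kappa=\gamma\Delta$.

For the maximum norm on $Y$ and $\kappa<1/2$, Turinici [12, Theorem 3.4] associates with each nonzero $h\in N$ and each small $\varepsilon>0$ a map $w:[0,\vartheta]\to Z$ such that

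(0.1) $\quad\|w(\tau)-\tau h\|\le\varepsilon\tau\|h\|,\qquad0\le\tau\le\vartheta$.

He calls $w$ a path, but does not assert that it is continuous. Here, a *feasible path* means a continuous map $w:[0,\vartheta]\to Z$ with $\vartheta>0$ and $w(0)=0$. We ask how large $\kappa$ may be if a nonconstant feasible path is to be guaranteed.

The answer is given by the expansion constant $e=e(Y^*)$, defined in Section 1.

a) If $\kappa<1/e$, a nonconstant Lipschitz feasible path exists. When $K$ is a subspace, the path may be given any initial tangent $h\in N$.

b) For every norm on $Y$ there are data $(X,M,T)$, with $K$ a subspace and $\kappa=1/e$, for which the connected component of $0$ in $Z$ is $\{0\}$.

The threshold $1/e$ is always at least $(p+1)/2p$. Some exact values follow.

| Norm of $Y$ | Threshold |
|---|---|
| sum norm | $1$ |
| Euclidean norm | $\sqrt{(p+1)/2p}$ |
| maximum norm, if a Hadamard matrix of order $p+1$ exists | $(p+1)/2p$ |

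Section 1 collects the geometric facts, and Section 2 proves a). The example b) has two ingredients. Section 3 produces periodic equations with very long zero curves. Section 4 uses this length to cut $Z$ by holes in $M$ which leave the Clarke cone unchanged. Section 5 shows that, when $K$ is not a subspace, a feasible path with (0.1) may fail to exist however small $\kappa>0$ is. All our lower bounds concern continuous paths; no optimality is claimed for discontinuous maps $w$.

## 1. Expansion constants

Call a family $\mathcal F$ of closed balls $B(\xi_i,r_i)$ in $Y^*$, with $r_i>0$, *linked* when

(1D1) $\quad\|\xi_i-\xi_j\|\le r_i+r_j$ for all $i,j$.

Let $\lambda(\mathcal F)$ be the least $\lambda\ge0$ for which the balls $B(\xi_i,\lambda r_i)$ have a common point. The *expansion constant* (Grünbaum [7], [8]) is

(1D2) $\quad e=e(Y^*)=\sup\{\lambda(\mathcal F);\ \mathcal F\text{ linked}\}$.

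By Helly's theorem and compactness, it suffices to use families of $p+1$ balls, repetitions allowed. The center of the smallest ball then shows that $e\le2$. Two externally tangent balls show that $e\ge1$.

**Proposition 1.1.** *There are linked balls $B(\xi_i,r_i)$ and nonzero vectors $v_i\in Y$, $1\le i\le n$, with $2\le n\le p+1$ and*

(1.1) $\quad\sum_i v_i=0,\qquad\|\xi_i\|\le er_i,\qquad\xi_i(v_i)=er_i\|v_i\|$.

**Proof.** We first show that the supremum (1D2) is attained by $p+1$ balls. If $e=1$, two tangent balls will do. Otherwise fix $\lambda_0\in]1,e[$ and consider the families of $p+1$ balls with $\lambda(\mathcal F)>\lambda_0$, normalized so that the smallest ball is $B(0,1)$. If $r_i>(\lambda_0+1)/(\lambda_0-1)$, then $\|\xi_i\|\le1+r_i$ gives
$$B(0,\lambda)\subseteq B(\xi_i,\lambda r_i),\qquad\lambda\ge\lambda_0 .$$
Such a ball may be replaced by $B(0,1)$ without changing $\lambda(\mathcal F)$. The centers and radii then range over a compact set, on which $\lambda(\mathcal F)$ is continuous. So an extremal family exists.

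Translate this family so that $\|\xi_i\|\le er_i$ for all $i$. In $(Y^*)^{p+1}$, with the norm $\max_i\|\zeta_i\|/r_i$, the point $(\xi_i)$ has distance $e$ from the diagonal. The Hahn–Banach theorem gives $v_i\in Y$ with
$$\sum v_i=0,\qquad\sum r_i\|v_i\|=1,\qquad\sum\xi_i(v_i)=e.$$
Each inequality $\xi_i(v_i)\le er_i\|v_i\|$ is therefore an equality. Discard the indices with $v_i=0$. **q.e.d.**

The next facts are classical; see Bohnenblust [3], Grünbaum [7], [8] and, for Hadamard matrices, Dol'nikov [5]. We include the short verification.

**Proposition 1.2.** *One has $e\le2p/(p+1)$, and $1/e$ has the values tabulated in the introduction.*

**Proof.** In (1.1), put $m_i=\|v_i\|$, normalize $\sum m_i=1$, and let $S=\sum r_im_i$. For each $j$,
$$eS=\sum_{i\ne j}(\xi_i-\xi_j)(v_i)\le S+r_j(1-2m_j).$$
If $e>1$, this gives $m_j<1/2$ and $r_j\ge(e-1)S/(1-2m_j)$. Multiply by $m_j$, add, and use convexity:
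$$1\ge(e-1)\sum_j\frac{m_j}{1-2m_j}\ge(e-1)\frac n{n-2}.$$
Thus $e\le2-2/n\le2p/(p+1)$.

For the sum norm, the balls of $Y^*$ are cubes, so $e=1$.

For the Euclidean norm, $\xi_i=er_iv_i/\|v_i\|$. Expanding $\|\sum v_i\|^2=0$ shows that two of the $v_i$ form an angle with cosine at most $-1/p$. For this pair,
$$(r_i+r_j)^2\ge e^2\Big(r_i^2+r_j^2+\frac2pr_ir_j\Big)\ge e^2\,\frac{p+1}{2p}\,(r_i+r_j)^2.$$
Equal tangent balls at the vertices of a regular simplex attain this bound.

For the maximum norm, take a Hadamard matrix whose first column consists of ones, and delete that column. The rows $\xi_i\in\{-1,1\}^p$ have sum zero and mutual $\ell^1$-distances $p+1$. So they are centers of linked balls of radius $(p+1)/2$. For any $\xi$,
$$\sum_i\|\xi_i-\xi\|_1\ge\sum_i\langle\xi_i-\xi,\xi_i\rangle=(p+1)p .$$
Hence $e\ge2p/(p+1)$. **q.e.d.**

## 2. Lipschitz feasible paths

Assume $\Delta<\infty$. Call a compact convex set $D\subseteq K$ *controlling* when

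(2D1) $\quad\beta B_Y\subseteq A(D)$ for some $\beta>\Delta\max_{u\in D}\|u\|$.

The first statement is obtained with the Euler polygons familiar from viability theory; cf. Aubin and Cellina [1].

**Proposition 2.1.** *Let $D$ be controlling and $\eta>0$. There is $r>0$ such that each $z\in Z\cap rB_X$ is the initial point of a map $w:[0,r]\to Z$ with*

(2.1) $\quad w(s')-w(s)\in(s'-s)(D+\eta B_X),\qquad0\le s\le s'\le r$.

**Proof.** Put $b=\max_D\|u\|$. After decreasing $\eta$, choose $\Delta'>\Delta$ with $\Delta'(b+\eta)+\|A\|\eta\le\beta$. Take $\rho>0$ so small that $T-A$ is $\Delta'$-Lipschitz on $\rho B_X$, and
$$d(x+\tau u,M)\le\eta\tau\qquad(x\in M\cap\rho B_X,\ u\in D,\ 0<\tau\le\rho).$$
The first property follows from the mean value inequality. The second follows from the definition of $K$, applied to a finite $\eta/2$-net of $D$.

Let $r=\rho/(1+b+\eta)$ and $\tau=r/m$, with $m$ a positive integer. Start from $x^0=z$. Given $x^k\in M$ with $k<m$ and $\|Tx^k\|\le\beta\tau$, choose $u\in D$ with $\tau Au=-Tx^k$. Then choose $x^{k+1}\in M$ within $\eta\tau$ of $x^k+\tau u$. All these points stay in $\rho B_X$, and
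$$\|Tx^{k+1}\|\le\|A\|\eta\tau+\Delta'(b+\eta)\tau\le\beta\tau .$$
The polygons through them satisfy (2.1). By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $m\to\infty$. The limit lies in $Z$ and satisfies (2.1). **q.e.d.**

To find controlling sets, write $K_1=K\cap B_X$ and $q(x^*)=\max_{K_1}x^*$ for $x^*\in X^*$. The definition of $\gamma$ gives

(2.2) $\quad q(\xi A)\ge\|\xi\|/\gamma,\qquad\xi\in Y^*$.

**Proposition 2.2.** *Suppose that $\ell\in X^*$ and $\beta_1>\Delta$ satisfy*

(2H1) $\quad q(\ell)>0,\qquad q(\ell+\xi A)\ge\beta_1\|\xi\|\quad(\xi\in Y^*)$.

*Then $\{u\in K_1;\ \ell(u)\ge c\}$ is controlling for some $c>0$.*

**Proof.** Fix $\beta\in]\Delta,\beta_1[$. The function $q(\ell+\xi A)-\beta\|\xi\|$ of $\xi$ is continuous, positive and coercive. Let $c>0$ be its minimum. By homogeneity and continuity,
$$q(s\ell+\xi A)\ge sc+\beta\|\xi\|,\qquad s\ge0,\ \xi\in Y^*.$$
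Let $\|y\|\le\beta$. If the ray $\{y\}\times[c,\infty[$ missed the compact convex set $\{(Au,\ell(u));\ u\in K_1\}$, separation would give $\xi$ and $s\ge0$ with $q(s\ell+\xi A)<sc+\xi(y)$. This is impossible. **q.e.d.**

**Theorem 2.1.** *If $K$ is not a subspace and $\kappa<1$, there is a nonconstant Lipschitz feasible path.*

**Proof.** Take $k\in K$ with $-k\notin K$. Separation gives a functional $\ell$, nonnegative on $K$, with $\ell(k)>0$. By (2.2), condition (2H1) holds with $\beta_1=1/\gamma$. Apply Proposition 2.2, and then Proposition 2.1 with $z=0$ and $\eta\|\ell\|<c$. Along the resulting path, $\ell$ increases strictly. **q.e.d.**

**Theorem 2.2.** *Let $K$ be a subspace and $\kappa<1/e$. For each $h\in N$ there is a Lipschitz feasible path with $w(\tau)=\tau h+o(\tau)$.*

**Proof.** *Step 1: a supply of controlling sets.* Here $q$ is a seminorm. Let $\ell_0\in X^*$ be not identically zero on $N$, and put $r(\xi)=\gamma q(\ell_0+\xi A)>0$. By (2.2), the balls $B(\xi,r(\xi))$, $\xi\in Y^*$, are linked. So some $\xi_0$ satisfies $\|\xi-\xi_0\|\le e\,r(\xi)$ for all $\xi$. This is (2H1) for
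$$\ell=\ell_0+\xi_0A,\qquad\beta_1=1/(e\gamma).$$

Fix a scalar product on $X$ whose norm $|\cdot|$ is at most $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto $N$. For $a\in N$ with $|a|=1$, take $\ell_0=\langle a,\cdot\rangle$. Proposition 2.2 yields a controlling subset of $K_1$ on which $\langle a,u\rangle\ge c_a-C_a\|Au\|$, with $c_a>0$. With $c_a/2$ in place of $c_a$, the inequality persists for all unit vectors near $a$.

By compactness, there are a finite family $\mathcal D$ of controlling subsets of $K_1$ and constants $c,\eta_0\in]0,1]$, $C>0$, with the following property. For each $a\in N$ with $|a|=1$, some $D\in\mathcal D$ satisfies

(2.3) $\quad\langle a,u\rangle\ge2c-C\|Au\|,\qquad u\in D+\eta_0B_X$.

After a linear change of time, we may assume $\|h\|\le c$.

*Step 2: a subdivision of time.* Since $T$ is Lipschitz near $0$ and $X$ is finite-dimensional, $A$ is a Fréchet derivative. Hence
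$$\omega(\tau)=\sup\{\|Az\|/\|z\|;\ z\in Z,\ 0<\|z\|\le2\tau\}$$
tends to $0$ with $\tau$ (an empty supremum is $0$). Put $\nu(\tau)=\tau+\sqrt{\omega(\tau)}$. Take $\vartheta>0$ so small that $\nu(\vartheta)\le\min\{1/2,c/(4C)\}$, and that Proposition 2.1 holds for all $D\in\mathcal D$ with $\eta=\eta_0$, $r=2\vartheta$. Define
$$\tau_0=\vartheta,\qquad s_k=\nu(\tau_k)\tau_k,\qquad\tau_{k+1}=\tau_k-s_k .$$
Since $s_k\ge\tau_k^2$, the sequence $(\tau_k)$ decreases to $0$. We can therefore choose $\eta_0\ge\eta_1\ge\dots$, tending to $0$, such that Proposition 2.1 holds for all $D\in\mathcal D$ with $\eta=\eta_k$, $r=2\tau_k$.

*Step 3: steering.* Fix $m$ and put $w=0$ on $[0,\tau_m]$. We extend $w$ over $[\tau_{k+1},\tau_k]$ for $k=m-1,\dots,0$, writing $d_k=\tau_kh-\Pi w(\tau_k)$.

Choose a unit vector $a\in N$ with $d_{k+1}=|d_{k+1}|a$. Take $D$ as in (2.3), and continue $w$ by Proposition 2.1 with $\eta=\eta_k$. This is allowed because $w$ is $2$-Lipschitz, so that $\|w(\tau)\|\le2\tau$. The increment of $w$ is $s_ku_k$, with $u_k\in D+\eta_kB_X$. Both of its ends lie in $Z$, so
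$$\|Au_k\|\le4\tau_k\omega(\tau_k)/s_k\le4\nu(\tau_k)\le c/C .$$
Thus $\langle a,u_k\rangle\ge c\ge\langle a,h\rangle$. From $d_k=d_{k+1}+s_k(h-\Pi u_k)$ we get $|d_k|^2\le|d_{k+1}|^2+9s_k^2$. Consequently
$$|d_k|^2\le\tau_m^2+9\nu(\tau_k)\tau_k^2,\qquad d(w(\tau_k),K)\le\eta_k\tau_k .$$

Let $m\to\infty$ along a uniformly convergent subsequence. The limit is a $2$-Lipschitz feasible path with
$$\Pi w(\tau_k)=\tau_kh+o(\tau_k),\qquad d(w(\tau_k),K)+\|Aw(\tau_k)\|=o(\tau_k).$$
The seminorm $d(x,K)+\|Ax\|$ has kernel $N$, so it dominates a positive multiple of $|x-\Pi x|$. Hence $w(\tau_k)=\tau_kh+o(\tau_k)$. As $s_k=o(\tau_k)$, the same estimate holds for all $\tau\to0$. **q.e.d.**

The rule in Step 3 is adapted from Blackwell's approachability argument [2]. The path also respects, for small $\tau$, any Fréchet differentiable scalar constraint $Sx\ge0$ with $S0=0$ and $S'(0)h>0$, as considered in [12].

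The restriction to finite-dimensional $X$, which is absent from [12], cannot simply be dropped. In $Y\times\mathbb R\times\ell^1$, take $T(y,t,z)=y$ and
$$M=\Big\{(y,t,z);\ z_n\in2^{-n}\mathbb Z\text{ for all }n,\ \sum z_n=t^2\Big\}.$$
By binary expansion, $\sum z_n$ can be changed by any amount $a$ with a displacement of norm $|a|$. So $K\supseteq Y\times\mathbb R\times\{0\}$, and (0H1) holds with $\kappa=0$. Yet every feasible path is constant, because each $z_n$ is constant along it.

## 3. Long zero curves

Fix the data of Proposition 1.1. On $E=Y\times\mathbb R$, with points $x=(y,t)$, define

(3D1) $\quad\ell_i(x)=t+\xi_i(y),\qquad\|x\|=\max\big\{\|y\|,\ \max_i|\ell_i(x)|/r_i\big\},\qquad h=(0,1)$.

This passage from linked balls to a space of one more dimension is in the spirit of Grünbaum [8]. For fixed $y$, the intervals $\{t;\ |t+\xi_i(y)|\le r_i\|y\|\}$ meet pairwise, by (1D1). So they have a common point, and

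(3.1) $\quad\min_t\|(y,t)\|=\|y\|,\qquad y\in Y$.

Below, "smooth" means $C^\infty$.

**Theorem 3.1.** *Let $1/e<\mu\le2$ and $\varepsilon>0$. There are smooth maps $g:E\to Y$, $\varphi:E\to\mathbb R$ and a number $\delta\in]0,1]$ such that, for all $x=(y,t)$,*

(3.2) $\quad g(x+h)=g(x),\qquad\varphi(x+h)=\varphi(x)+1,\qquad|\varphi(x)-t|\le2$;

(3.3) $\quad\|g'(x)\|\le\mu,\qquad\|g(x)\|\le2,\qquad g(x)=0$ *if* $\|y\|\ge1$;

(3.4) $\quad\|\varphi'(x)\|\le\varepsilon$ *if* $\|y-g(x)\|\le\delta$.

**Proof.** Let $Q=\{\|y\|<1,\ 0<t<1\}$. Call a smooth map $g:E\to Y$ *admissible* if it has compact support in $Q$, satisfies $\|g'\|\le\mu$, and
$$\Gamma(g)=\{x;\ y=g(x),\ 0\le t\le1\}$$
is a smoothly embedded arc from $0$ to $h$. Say that $g$ has *reserve* $m$ if $\Gamma(g)\cap Q$ contains finitely many disjoint segments $x_\nu+[0,b_\nu]h$, with $\sum b_\nu=m$, near each of which $g$ is constant.

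*Step 1: some admissible map has a reserve greater than $1$.* Choose $\lambda,\mu'$ with $1/e<1/\lambda<\mu'<\mu$, and put $d_i=\lambda r_i\|v_i\|$. By (1.1),

(3.5) $\quad d_i<\xi_i(v_i),\qquad1\le i\le n$.

Since $\lambda\mu'>1$, there are smooth nondecreasing functions $\sigma_i$, equal to $0$ on $]-\infty,0]$ and to $1$ on $[d_i,\infty[$, with $r_i\|v_i\|\sigma_i'\le\mu'$.

Put $V=\sum\|v_i\|$. For $R>V$ large enough there is a smooth $\chi:Y\to[0,1]$, equal to $1$ near $VB_Y$ and supported in $\{\|y\|<R\}$, with $V\|\chi'\|\le\mu-\mu'$. Take $P\ge R$ with $P>2\max_i(R\|\xi_i\|+d_i)$, and set
$$G(x)=\chi(y)\sum_{i=1}^n\sigma_i\big(\ell_i(x)-iP\big)\,v_i .$$
For $\|y\|\le R$, the layer $0\le\ell_i(x)-iP\le d_i$ lies in the slab $|t-iP|<P/2$. These slabs are disjoint, and $\|\ell_i\|\le r_i$. Hence $\|G'\|\le\mu$. Since $\sum v_i=0$, the support of $G$ is a compact subset of $\{\|y\|<R,\ 0<t<(n+1)P\}$.

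The equation $y=G(x)$ forces $\|y\|\le V$, and so $\chi(y)=1$. In the slab $|t-iP|\le P/2$, its solutions are therefore given by
$$y=v_1+\dots+v_{i-1}+\sigma_i(u)v_i,\qquad t=iP+u-\xi_i(y).$$
This curve is smoothly embedded, because its parameter $u$ is an affine function of the point. For $0\le u\le d_i$ it stays inside the slab, and $t$ changes by $d_i-\xi_i(v_i)$. This change is *negative*, by (3.5). For the other values of $u$ the curve runs in the direction $h$, and $G$ is locally constant there.

These pieces, completed by two segments of the axis $y=0$, form one smooth arc from $0$ to $(n+1)Ph$. Each of the $n$ transitions loses height. So the remaining straight parts have total height greater than $(n+1)P$. After a slight shortening of these parts, we see that
$$g_1(x)=\frac{G\big((n+1)Px\big)}{(n+1)P}$$
is admissible and has a reserve $m_1>1$.

*Step 2: reserves multiply.* Let $g$ be admissible with reserve $m$. Subdivide its segments into pieces $x_\nu+[0,b_\nu]h$. If these are short enough, the boxes $x_\nu+b_\nu Q$ are disjoint and relatively compact in $Q$, and $g$ is constant on each of them. Put
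$$\tilde g(x)=g(x)+\sum_\nu b_\nu\,g_1\big((x-x_\nu)/b_\nu\big).$$
Then $\|\tilde g'\|\le\mu$. The arc $\Gamma(g)$ meets each box only in its axis. In $\Gamma(\tilde g)$, that axis is replaced by $x_\nu+b_\nu\Gamma(g_1)$, which agrees with it near both ends. So $\tilde g$ is admissible with reserve $mm_1$. Iterating, we obtain admissible maps with arbitrarily large reserves.

*Step 3: the function $\varphi$.* Fix a Euclidean structure on $E$ in which $h$ has length $1$. By Step 2, there is an admissible map whose arc has Euclidean length $L$ as large as we wish. Let $g$ be its $h$-periodic extension from the slab $0\le t\le1$. By (3.1), each point of $E$ is within distance $1$ of the set $\|y\|\ge1$, where $g$ vanishes. Hence (3.3) holds.

The set $\Gamma=\{y=g(x)\}$ is a smooth, properly embedded, $h$-periodic line. Let $s$ be its signed arclength from $0$, so that $s(x+h)=s(x)+L$. On the arc from $0$ to $h$, both $s/L$ and $t$ lie in $[0,1]$. Thus $|s/L-t|\le1$ on $\Gamma$.

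On a thin periodic tubular neighborhood of $\Gamma$, the Euclidean nearest point map $\pi$ is smooth and $|s\circ\pi/L-t|\le2$. Take a smooth periodic $\psi:E\to[0,1]$, supported in that neighborhood and equal to $1$ near $\Gamma$. Then
$$\varphi=t+\psi\cdot(s\circ\pi/L-t)$$
satisfies (3.2). At the points of $\Gamma$, the Euclidean norm of $\varphi'$ is $1/L$. So $\|\varphi'\|<\varepsilon$ on $\Gamma$ when $L$ is large. Periodicity and compactness now give $\delta$ as in (3.4). **q.e.d.**

Step 2 is a substitution of the kind used for von Koch's curve. The expansion constant enters only through (3.5).

## 4. Main result (the critical case)

We now show that the bound of Theorem 2.2 is exact.

**Theorem 4.1.** *For every norm on $Y=\mathbb R^p$ there are a normed space $X$ of dimension $p+3$, a closed set $M\ni0$, and a Fréchet differentiable map $T:X\to Y$, smooth outside the origin and with $T0=0$, such that:*

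i) *$K$ is a subspace of dimension $p+1$, and* (0H1) *holds;*

ii) *$\gamma=1$ and $\Delta=1/e(Y^*)$;*

iii) *the connected component of $0$ in $Z$ is $\{0\}$.*

We shall use one standard fact. A vector is *contingent* to $M$ at $x$ if it is a limit of quotients $(x_k-x)/\tau_k$, with $x_k\in M$ and $\tau_k\to0+$. For a closed set in finite dimensions (Rockafellar and Wets [10, Theorem 6.26]),

(4.1) $\quad u\in K$ if and only if the distance from $u$ to the contingent cone at $x$ tends to $0$ as $M\ni x\to0$.

**Proof.** Let $X=E\times\mathbb R^2$, with the norm $\max\{\|x\|,|\zeta|\}$, where $|\zeta|$ is Euclidean. For $\zeta\ne0$, let $2\pi\theta$ be its polar angle. The index $j$ runs over the integers with $j\ge6$ and $j^2\ge8\|h\|$. Put

(4D1) $\quad c_j=(-2)^{-j},\qquad\rho_j=c_j^2,\qquad a_j=\rho_j/j,\qquad\varepsilon_j=1/j^2$.

The slabs $|t-c_j|\le\rho_j$ are disjoint, and $1/2\le t^2/\rho_j\le2$ in the $j$-th one. Let $g_j,\varphi_j,\delta_j$ be given by Theorem 3.1 for $\mu=1/e+1/j$ and $\varepsilon=\varepsilon_j$. Define

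(4D2) $\quad z_j=\dfrac{x-c_jh}{a_j}+\theta h,\qquad W_j=\dfrac y{a_j}-g_j(z_j),\qquad\Phi_j=\varphi_j(z_j)-\theta$.

By (3.2), the functions $g_j(z_j)$, $W_j$ and $\Phi_j$ do not change when $\theta$ is replaced by $\theta+1$. So they are single-valued and smooth on $\{\zeta\ne0\}$. Moreover,

(4.2) $\quad|\Phi_j-(t-c_j)/a_j|\le2$.

*Step 1: the map.* Fix a smooth $\psi:\mathbb R^2\to[0,1]$, supported in $]-1,1[\,\times\,]1/4,4[$ and equal to $1$ on $[-1/2,1/2]\times[1/2,2]$. Set
$$\psi_j=\psi\Big(\frac{t-c_j}{\rho_j},\frac{|\zeta|}{\rho_j}\Big),\qquad T(x,\zeta)=y-\sum_ja_j\psi_j\,g_j(z_j).$$
The $j$-th term is supported where
$$\|y\|\le a_j,\qquad|t-c_j|\le\rho_j,\qquad\rho_j/4\le|\zeta|\le4\rho_j .$$
These supports are disjoint and accumulate only at $0$. So $T$ is smooth elsewhere. Since $\|T(x,\zeta)-y\|\le4t^2$, the map $T$ is Fréchet differentiable at $0$, with $A(x,\zeta)=y$.

On the $j$-th support, the derivatives of $\psi_j$ and $\theta$ are $O(1/\rho_j)$, uniformly in $j$. By (3.3), we have there
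$$\|T'-A\|\le1/e+1/j+O(a_j/\rho_j)=1/e+O(1/j).$$
Hence $\Delta\le1/e$.

*Step 2: the set.* Define

(4D3) $\quad H_j=|\Phi_j|+\varepsilon_j\|W_j\|,\qquad U_j=\{(x,\zeta);\ \zeta\ne0,\ H_j<\varepsilon_j\delta_j\}$,

(4D4) $\quad M=\{(x,\zeta);\ |\zeta|=t^2\}\setminus\bigcup_jU_j$.

Each $U_j$ is open, so $M$ is closed, and $0\in M$. By (4.2) and (3.4),

(4.3) $\quad H_j\le\varepsilon_j\delta_j$ implies $|t-c_j|\le3a_j\le\rho_j/2$ and $\|\varphi_j'(z_j)\|\le\varepsilon_j$.

*Step 3: $K=E\times\{0\}$.* The inclusion $K\subseteq E\times\{0\}$ follows from $|\zeta|=t^2$. For the converse, fix $u\in E$ with $\|u\|=1$, and let $u_0$ be its $t$-coordinate. By (4.1), it suffices to find at each $(x,\zeta)\in M$ a contingent vector $(u,\dot\zeta)$ such that $\dot\zeta\to0$ as $(x,\zeta)\to0$.

If $t=0$, then $\zeta=0$. For arbitrarily small $\tau>0$, the height $\tau u_0$ lies in none of the slabs, and then $(x+\tau u,(\tau^2u_0^2,0))\in M$. So $\dot\zeta=0$ will do.

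If $t\ne0$, consider the curve
$$x(\tau)=x+\tau u,\qquad|\zeta(\tau)|=(t+\tau u_0)^2,\qquad\theta(\tau)=\theta-\tau sb,$$
with $s=\pm1$ and $b\ge0$ to be chosen. The family $(U_j)$ is locally finite at our point. So, if $H_j>\varepsilon_j\delta_j$ for all $j$, the curve with $b=0$ stays in $M$ for small $\tau$.

Otherwise $H_j=\varepsilon_j\delta_j$ for exactly one $j$. Choose $s$ with $s\Phi_j=|\Phi_j|$, and take $b=9\varepsilon_j/a_j$. Along the curve, $\dot z_j=u/a_j-sbh$. By (4.3) and (3.3), at $\tau=0$,
$$s\dot\Phi_j\ge b-\varepsilon_j\|\dot z_j\|,\qquad\|\dot W_j\|\le3\|\dot z_j\|.$$
As $8\varepsilon_j\|h\|\le1$, the lower right derivative of $H_j$ is at least
$$b-4\varepsilon_j\big(1/a_j+b\|h\|\big)\ge b/2-4\varepsilon_j/a_j>0 .$$
So the curve again stays in $M$ for small $\tau\ge0$. Its velocity satisfies
$$|\dot\zeta|\le2|tu_0|+2\pi t^2b\le2|tu_0|+36\pi/j,$$
and the last term is absent when $b=0$. By (4.3), $j\to\infty$ as $t\to0$. Thus $\dot\zeta\to0$, and $K=E\times\{0\}$.

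It follows that $N=\mathbb R(h,0)$ and, by (3.1), that $\gamma=1$. This proves i).

*Step 4: disconnection.* Let $\Sigma_j$ be the slab $|t-c_j|\le3a_j$. On $M\cap\Sigma_j$ we have $\psi_j=1$, and so $T=a_jW_j$. Therefore
$$|\Phi_j|=H_j\ge\varepsilon_j\delta_j>0\quad\text{on }Z\cap\Sigma_j .$$
By (4.2), $\Phi_j$ has the sign of $t-c_j$ on the two faces of $\Sigma_j$. Hence the function equal to $\operatorname{sign}\Phi_j$ on $Z\cap\Sigma_j$, and to $\operatorname{sign}(t-c_j)$ on the rest of $Z$, is continuous from $Z$ to $\{-1,1\}$.

This function is constant on the component $Z_0$ of the origin. So on $Z_0$ we have $t\le c_j+3a_j$ for all even $j$, and $t\ge c_j-3a_j$ for all odd $j$. Letting $j\to\infty$ gives $t=0$ on $Z_0$. But a point of $Z$ with $t=0$ has $\zeta=0$ and $y=T(x,\zeta)=0$. This proves iii).

Finally, $\Delta<1/e$ would contradict Theorem 2.2. So ii) holds as well. **q.e.d.**

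**Corollary 4.1.** *Let $Y=\mathbb R^p$ carry the maximum norm and let $X$ be finite-dimensional. Under* (0H1), *the condition $\kappa\le1/2$ guarantees a nonconstant Lipschitz feasible path. For every $c>1/2$, there are $p$ and data satisfying* (0H1) *and $\kappa<c$ for which every feasible path is constant.*

**Proof.** The first part follows from Theorems 2.1 and 2.2, since $1/e>1/2$. For the second, apply Theorem 4.1 with $p=2^k-1$. Sylvester's Hadamard matrices give $1/e=(p+1)/2p$, which tends to $1/2$. **q.e.d.**

For instance, three equations in six unknowns give an example with $\kappa=2/3$. Only connectedness fails in these examples. Indeed, $Z$ contains $(th,(t^2,0))$ for every $t$ outside the slabs, so $d(\tau(h,0),Z)=O(\tau^2)$. Discontinuous maps satisfying (0.1) thus exist for every $\varepsilon>0$.

The closest earlier counterexample known to us is that of Bressan [4], which answers a question of Sussmann; see also [11]. It consists of two closed sets in $\mathbb R^4$ meeting only at the origin, although a Boltyanskii cone to one and the Clarke cone to the other are strongly transversal. That result concerns the existence of further intersection points. In Theorem 4.1 such points exist in every linearized direction, and the threshold for joining them to the origin is determined exactly. The idea of removing a moving gap from a family of circles comes from the classical examples of multifunctions without continuous selections; cf. [1, ch. 1].

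The set constraint plays a real part. If $M=X$ and $T-A$ is globally Lipschitz with a constant below $1/\gamma$, then $Z$ is the fixed point set of the convex-valued contraction $x\mapsto A^{-1}(Ax-Tx)$. It is then an absolute retract, by Ricceri [9]. For continuous right inverses of Gâteaux differentiable maps without set constraints, see Ekeland and Séré [6].

## 5. Prescribed directions (general cones)

When $K$ is not a subspace, Theorem 2.1 says nothing about the direction of the path. We show that, as $\kappa\to0$, the accuracy in (0.1) which can be guaranteed for continuous paths has exact order $\kappa$.

**Theorem 5.1.** i) *Let $\kappa<1$, $0\ne h\in N$ and $\varepsilon>\kappa/(1-\kappa)$. Then some Lipschitz feasible path satisfies* (0.1).

ii) *For each $\kappa\in]0,1[$ there are data with $X=\mathbb R^4$, $Y=\mathbb R$, satisfying* (0H1) *and $\gamma\Delta=\kappa$, and a nonzero $h\in N$, such that no feasible path satisfies* (0.1) *with $\varepsilon=\kappa/11$.*

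**Proof.** i) We may assume $\|h\|=1$. Take $\varepsilon'\in]\kappa/(1-\kappa),\varepsilon[$. The set $D=h+\varepsilon'K_1$ is controlling, since $\varepsilon'/\gamma>\Delta(1+\varepsilon')$. Apply Proposition 2.1 with $\eta=\varepsilon-\varepsilon'$.

ii) Give $\mathbb R^4$, with points $(y,t,u,z)$, the maximum norm. Let
$$T=y-f(t),\qquad f(t)=\kappa t^2\sin(1/t),\qquad f(0)=0 .$$
Then $A=y$ and $\Delta=\kappa$. For $t>0$ put $v=z/t$ and
$$F(t)=\frac1\kappa\int_0^tf'(s)^2\,ds=\frac{\kappa t}2+o(t),\qquad\Psi(y,t)=F(t)+\frac{f'(t)}\kappa\,T .$$
One has $\Psi_y=f'/\kappa$ and $\Psi_t=f''T/\kappa$. For $j\ge1$ and $t_j=4^{-j}$, define
$$\Phi_j=v-\Psi+F(t_j),\qquad H_j=|\Phi_j|+|T|/j+2\delta_j|t/t_j-1| .$$
Where $H_j\le\delta_j$, we have $t\in[t_j/2,3t_j/2]$ and $|T|\le j\delta_j$. These intervals are disjoint. Choose $\delta_j\in]0,t_j/j]$ so small that $|\Psi_t|\le1/j$ at all such points. At the same points, $|\Psi_y|\le1+3t_j\le1+1/j$. Let
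$$M=\{t\ge0,\ u\ge0,\ |z|\le tu\}\setminus\bigcup_j\{t>0,\ H_j<\delta_j\}.$$
This set is closed and contains $0$.

We claim that $K$ contains each vector $(a,b,c,0)$ of norm at most $1$ with $b\ge0$ and $c\ge|a|$. At a point of $M$ with $t=0$, this vector is contingent: use steps $\tau$ for which $\tau b$ avoids the above intervals. At a point with $t>0$, work in the coordinates $(y,t,u,v)$, in which the constraint $|z|\le tu$ reads $|v|\le u$. If $H_j>\delta_j$ for all $j$, move with velocity $(a,b,c,0)$. If $H_j=\delta_j$, choose $s=\pm1$ with $s\Phi_j=|\Phi_j|$, and move with velocity
$$\big(a,\ b,\ c+8/j,\ s(|a|+8/j)\big).$$
This preserves $|v|\le u$. The derivative of $s\Phi_j$ is at least $6/j$, while the other two terms of $H_j$ decrease at rates at most $3/j$ and $2/j$. So the motion stays in $M$ for a short time.

In both cases $\dot z=bv+t\dot v$ tends to $0$ as the point tends to the origin; in the second case $j\to\infty$ as well. The claim follows from (4.1). It gives $\gamma=1$ and $h=(0,1,0,0)\in N$.

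Suppose that a feasible path satisfies (0.1) with $\varepsilon=\kappa/11$. Along it, for $\tau>0$,
$$|v|\le u\le\varepsilon't,\qquad\text{where }\varepsilon'=\varepsilon/(1-\varepsilon)<\kappa/10 .$$
For large $j$, a part of the path crosses the slab $|t-t_j|\le t_j/4$ from one face to the other. On this part, $\Phi_j=v-F(t)+F(t_j)$. By the asymptotics of $F$,
$$\Phi_j\ge\Big(\frac\kappa8-\frac{3\varepsilon'}4+o(1)\Big)t_j>0\quad\text{at }t=\frac{3t_j}4,$$
$$\Phi_j\le\Big(-\frac\kappa8+\frac{5\varepsilon'}4+o(1)\Big)t_j<0\quad\text{at }t=\frac{5t_j}4 .$$
So $\Phi_j$ vanishes somewhere in between. There $H_j\le\delta_j/2$, and the point is not in $M$. This is a contradiction. **q.e.d.**
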